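# A Unique Entry-Proof Fee for Layer 2 Blockchains with Affine Posting Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Crapis and Moallemi study a Layer 2 (L2) sequencer that posts batches at a fluctuating Layer 1 (L1) gas price, refunds users for delay, and seeks a flat fee that balances its budget. We ask which fees survive when a rival can undercut them. We keep the Poisson arrivals, linear delay cost and affine posting cost, and assume that rivals enter at no cost and take the fee schedule as given. We prove that exactly one schedule indexed by public L1 information breaks even and cannot be undercut. This holds for every nonnegative gas price process with bounded means, every continuous nonincreasing demand curve that reaches zero, and every discount factor below one. It also holds without discounting under a viability condition. The proof shows that the combined posting and pricing recursion contracts in a total variation norm. The resulting mechanism leaves no profit in submitting dummy transactions to collect refunds. With linear demand, i.i.d. prices, viability and no discounting, it reduces to the flat budget balance fee.

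## 1 Introduction

A rollup collects a fee when a transaction arrives, but learns its cost only when the batch is posted to L1. Wang, Crapis and Moallemi [15] treat the posting and pricing decisions together. Their sequencer follows a threshold posting rule, compensates users for each block of delay, and searches for a flat fee $f^*$ at which average revenue equals average cost.

When gas prices are persistent, balancing the budget on average leaves two weaknesses:

1. **Undercutting.** Users in cheap periods subsidize users in expensive periods. A rival can serve the former at a lower fee and turn away the latter.
2. **Refund Farming.** In expensive periods the sequencer waits a long time, so a dummy transaction can earn more in refunds than it pays in fees.

We ask whether some fee schedule breaks even and is immune to both, and whether competition singles it out. The difficulty is a feedback loop. Today's break-even fee depends on how much later transactions contribute to the fixed cost of the batch. That contribution depends on later fees, both directly and through demand. Higher future fees can therefore lower the present fee, which could in principle produce cycles or several equilibria.

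We make three contributions.

1. **Existence and Uniqueness.** Under the assumptions of Section 2, there is exactly one sustainable schedule. It is implemented with threshold posting, and every batch pays for itself in expectation. Gas prices need not be Markov or stationary, and the elasticity of demand is unrestricted.
2. **A Contraction in Total Variation.** Resetting the fee to its break-even level can expand the sup-norm distance between value functions. We show that it never expands a total variation distance, and that neither does optimal posting.
3. **Comparison with the Flat Fee.** Refunds under the sustainable mechanism cannot be farmed. For linear demand and viable gas prices, its fee ignores the queue and, with discounting, attains at least half of the first-best welfare. In contrast, under discounting and truncated AR(1) prices, every flat fee that attracts demand, covers costs and is below the value of a perpetual refund has both weaknesses above.

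Section 2 gives the model, Section 3 constructs the fee, and Section 4 analyzes it. The proofs are in Appendix A.

### 1.1 Literature Review

Mamageishvili and Felten [7] and Bar-On and Mansour [1] study posting with exogenous demand. Crapis, Felten and Mamageishvili [5] derive per-transaction costs and a bargaining rule for shared blobs at prices that are constant over time. Pavloff and Oshitani [11] design feedback fees that stabilize a rollup's balance, with demand and posting cadence fixed. Chaliasos et al. [3] exhibit attacks on mispriced rollup resources. These works, like [15], do not determine which fees withstand entry.

Our solution concept adapts the sustainable prices of Faulhaber [6], Panzar and Willig [10], and Baumol, Panzar and Willig [2]. That literature shows that a natural monopoly may have no sustainable prices, notably when production is spread over time. Mirman, Tauman and Zang [9] give sufficient conditions on costs and demand for finitely many goods.

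Cost sharing for batches is studied in economic lot-sizing games, where van den Heuvel, Borm and Hamers [14] prove that the core is nonempty. Chen and Zhang [4] obtain core allocations by duality, and Toriello and Uhan [13] give dynamic allocations. Charging demand for the cost that it adds is a familiar idea there, but demands are given and costs are deterministic. Our main difficulty, the response of demand to the allocation itself, does not arise in those models. We know of no earlier uniqueness theorem that covers it.

We use standard monotone comparative statics [12] and envelope arguments [8]. For a fixed fee, concavity in the queue length and the threshold property are stated in [15]. We prove the versions we need directly, because the last step of the threshold proof there applies the chord inequality for concave functions in the reverse direction.

## 2 Model

**Queue Dynamics and Costs.** In block $t$ the sequencer posts $S_t\le Q_t$ queued transactions and then receives $A_t$ new ones, so $Q_{t+1}=Q_t-S_t+A_t$. As in [15], it pays

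$$c_t=c(Q_t,S_t,P_t)=a(Q_t-S_t)+P_t\,G(S_t)\mathbf 1_{\{S_t>0\}},\qquad G(q)=b_0+b_1q.$$

Here $a>0$ is the refund per block of delay, $b_0,b_1\ge0$, and $b_0+b_1>0$.

**L1 Gas Prices.** Public L1 information is a filtration $(\mathcal F_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The price $P_t\ge0$ is adapted, and $\bar P=\sup_t\mathbb E P_t<\infty$. One example is the AR(1) process of [15], truncated at zero:

$$P_t=\max(X_t,0),\qquad X_{t+1}=\theta\mu+(1-\theta)X_t+\sigma\omega_t. \tag{1}$$

In (1), $0<\theta<1$, $\sigma>0$, $X_0$ is integrable, and $\omega_t$ is standard normal and independent of $\mathcal F_t$.

**Demand.** The arrival rate $\lambda(f)$ at fee $f\in[0,\bar f]$ is continuous and nonincreasing. It is positive for $f<\bar f$ and zero at $\bar f$. If the sequencer admits rate $m_t$, then $A_t=N_t(m_t)$. The $N_t$ are independent unit-rate Poisson processes, independent of $\mathcal F_\infty$. Write $\mathcal H_t=\mathcal F_t\vee\sigma(N_0,\dots,N_{t-1})$.

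The linear curve $\lambda_0-kf$ of [15] is allowed. So is $\min(\bar\lambda,\lambda_0-kf)$, which models congestion control: users pay the larger of $f$ and the congestion fee $p^*=(\lambda_0-\bar\lambda)/k$, and any excess over $f$ is burned.

**Discounting.** Call the prices *viable* if some constant $f_0<\bar f$ satisfies

$$f_0\lambda(f_0)\ge G(\lambda(f_0))\,\mathbb E_tP_{t+1}\quad\text{a.s. for all }t.$$

We assume throughout that the discount factor $\gamma$ is in one of two regimes:

- **(D)** $0<\gamma<1$.
- **(U)** $\gamma=1$ and the prices are viable.

**Strategies.** A *schedule* is an $(\mathcal F_t)$-adapted process $\phi_t\in[0,\bar f]$. It is the going fee, which a sequencer must match or beat. A *strategy under $\phi$* starts at a block $t$ with a given queue. For $s\ge t$ it makes $\mathcal H_s$-measurable choices

$$S_s\in\{0,\dots,Q_s\},\qquad 0\le f_s\le\phi_s,\qquad 0\le m_s\le\lambda(f_s).$$

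It may therefore undercut, ration demand, pause or quit. Under (U), the number of blocks with $Q_s+m_s>0$ must have finite mean. The *profit* of a strategy is

$$\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}(f_sA_s-c_s)\Bigm|\mathcal H_t\Big].$$

A *newcomer* is a strategy that starts with an empty queue.

**Definition 1.** A schedule $\phi$ is *sustainable* if the following hold almost surely for every starting block $t$.

- **(S1)** No newcomer has positive profit.
- **(S2)** Some newcomer with $f_t=\phi_t$ and $m_t=\lambda(\phi_t)$ has zero profit.
- **(S3)** Every newcomer has negative profit on the event $\{f_t<\phi_t,\ m_t=\lambda(f_t)\}$.

Thus entry is never profitable, and each $\phi_t$ has been bid down to the lowest fee at which a newcomer can serve the market. As in [2], entry is costless, users switch freely, and rivals take the schedule as given.

## 3 The Sustainable Fee

We construct the fee from the *liability* of a queue. This is its expected cost, net of the profit from later transactions that share its batch.

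**Effective Gas Price.** The option to wait gives an effective price $v_t$ and its discounted forecast $w_t$:

$$v_t=\min\{P_t,\ w_t+a/b_1\},\qquad w_t=\gamma\,\mathbb E_tv_{t+1},$$

where $a/0=\infty$. Precisely, run this recursion backward from $v^T_T=P_T$. The values $v_t^T,w_t^T$ decrease in $T$, and $v_t,w_t$ are their limits.

For $w\ge0$, let $\mathcal C(w)$ be the set of concave functions $u$ on $\mathbb N=\{0,1,\dots\}$ with

$$u(0)=0,\qquad b_1wq\le u(q)\le wG(q).$$

**Fee Step.** Let $u\in\mathcal C(w)$ be the liability carried into the next block. With $N$ an auxiliary unit-rate Poisson process, put

$$\bar u(q,m)=\mathbb E_N\,u(q+N(m)),\qquad F_u(q,f)=\bar u(q,\lambda(f))-f\lambda(f).$$

The function $F_u(0,\cdot)$ is continuous, nonnegative at $0$, and zero at $\bar f$. Let $\Phi(u)$ be its smallest zero, so that $F_u(0,f)>0$ for $f<\Phi(u)$. Define

$$Zu(q)=\min_{0\le f\le\Phi(u)}F_u(q,f).$$

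**Posting Step.** At gas price $P$, let $R_Pz(q)=\min\{aq+z(q),\ PG(q)\}$. The two steps combine into the recursion

$$r_t=R_{P_t}z_t,\qquad z_t=Zu_t,\qquad u_t=\gamma\,\mathbb E_tr_{t+1}. \tag{2}$$

**Operating Policy.** In block $t$, post everything if $aQ_t+z_t(Q_t)>P_tG(Q_t)$, and nothing otherwise. Then charge the least minimizer of $F_{u_t}(Q_t-S_t,\cdot)$ on $[0,\Phi(u_t)]$ and admit all demand at that fee.

**Theorem 1. Existence of a Unique Sustainable Fee.** *Under (D) or (U), recursion (2) has exactly one adapted solution with $z_t\in\mathcal C(w_t)$ for all $t$, and $\phi_t=\Phi(u_t)$ is the only sustainable schedule, both up to null sets. Moreover:*

1. *The operating policy, stopped at its first posting, maximizes profit under $\phi$ from every queue $q$. Its profit is $-r_t(q)$, so each batch breaks even in expectation. Under (D), the policy run forever has the same profit.*
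2. *In each block the policy posts exactly when the queue exceeds a threshold, possibly infinite. Its fee is nonincreasing in the remaining queue, and equals $\phi_t$ when that queue is empty.*
3. *Running (2) backward from any $\mathcal F_T$-measurable element of $\mathcal C(w_T)$ approximates $z_t$ with an expected sup-norm error that decays geometrically in $T-t$. Under (D), this error is at most $b_0\bar P\gamma^{T-t}$.*
4. *If $P_t$ is a fixed function of a time-homogeneous $(\mathcal F_t)$-Markov chain $X_t$, then $\phi_t$ is a fixed function of $X_t$.*

*Proof.* See Appendix A. ∎

When $b_0=0$, the set $\mathcal C(w)$ has one element and $\phi_t=\min(b_1w_t,\bar f)$. With a fixed cost, the usual dynamic programming argument fails. For example, if demand is constant over the relevant fees, then $Zu(q)=\bar u(q,\lambda)-\bar u(0,\lambda)$. This map is not monotone, and it can nearly double a sup-norm distance. We use instead the norm

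$$\|e\|=\sup\Big\{\Big|\sum_{i=1}^n(-1)^ie(q_i)\Big|:\ n\ge1,\ 0\le q_1\le\dots\le q_n\Big\}.$$

It dominates the sup norm. When $e(0)=0$, it is the larger of the total upward and total downward variation of $e$.

**Proposition 1. Nonexpansiveness.** *For $u^1,u^2\in\mathcal C(w)$ and $P\ge0$,*

$$\|Zu^1-Zu^2\|\le\|u^1-u^2\|,\qquad \|R_Pu^1-R_Pu^2\|\le\|u^1-u^2\|.$$

*Proof.* See Lemmas 2 and 3 in Appendix A. ∎

The fee step is nonexpansive for the following reason. A change in the going fee matters most to a sequencer with an empty queue, and its effect weakens as the queue grows. At the empty queue, the break-even condition forces this effect to cancel the change in cost exactly. The response of the fee therefore moves variation between queue lengths without creating any.

## 4 Analysis

### 4.1 Linear Demand

In general, a sequencer with a long queue may offer a discount below $\phi_t$. In the fee range considered in [15], it never does.

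**Theorem 2. The Fee under Linear Demand.** *Let $\lambda(f)=\lambda_0-kf$ and $0<\gamma\le1$. Suppose that*

$$\frac{\lambda_0^2}{4k}\ge\Big(b_0+\frac{b_1\lambda_0}{2}\Big)\mathbb E_tP_{t+1}\quad\text{a.s. for all }t. \tag{3}$$

1. *We have $\phi_t\le\lambda_0/(2k)$, and the operating policy charges $\phi_t$ whatever its queue.*
2. *We have $\phi_t\le\gamma(a+\mathbb E_t\phi_{t+1})$. Thus a user with delay cost $a$ gains nothing in expectation by waiting for a lower fee.*
3. *Suppose that $\gamma=1$ and the prices are i.i.d., with $P_{t+1}$ independent of $\mathcal F_t$. Then $\phi_t$ is a constant $f^*$, and $f^*\lambda(f^*)$ is the least long-run average cost at arrival rate $\lambda(f^*)$.*
4. *Suppose that $\gamma<1$ and $Q_0=0$. Define welfare as $\mathbb E\sum_t\gamma^t(V(m_t)-c_t)$, where $V(m)=\int_0^m(\lambda_0-x)/k\,dx$. Let $W$ be the welfare of the operating policy. Let $W^*$ be the supremum over all adapted choices of $S_t$ and $m_t\le\lambda_0$, with no budget constraint. Then*

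$$W^*\le W+\frac k2\,\mathbb E\sum_t\gamma^t\phi_t^2\le2W.$$

*Proof.* See Appendix A. ∎

For i.i.d. prices, (3) follows from the existence condition in [15]. Part 3 is then the budget balance equation of that paper, with posting optimized for average cost.

### 4.2 Refund Farming and Flat Fees

An attacker has no delay cost and no use for its transactions. Using the information $\mathcal H_t$, it may add finitely many transactions to $A_t$ in any block with $m_t>0$. It pays $f_t$ for each and collects the refunds.

**Theorem 3. Refunds Cannot Be Farmed.** *Under (D) or (U), suppose the sequencer follows the operating policy. Whatever the attacker does in other blocks, each transaction it adds in block $t$ has expected discounted refund at most $f_t$, given $\mathcal H_t$.*

*Proof.* See Appendix A. ∎

**Proposition 2. Failure of Flat Fees.** *Let prices follow (1) and let $\gamma<1$. Suppose a sequencer charges a flat fee $f<\min\{\bar f,\gamma a/(1-\gamma)\}$, admits all demand and posts optimally. Suppose also that its expected profit from $Q_0=0$ is nonnegative. Then:*

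1. *Some newcomer charging a flat fee below $f$ has positive expected profit.*
2. *If $Q_t=0$ and $X_t$ is large enough, a single added transaction has expected discounted refund above $f$.*

*Proof.* See Appendix A. ∎

## 5 Conclusion

In the posting model of [15], costless entry determines a single fee schedule. Under the conditions of Theorem 2, it is the flat budget balance fee when prices are i.i.d. and there is no discounting. In general it follows the state of L1, and each batch covers its own expected cost.

The proof uses the affine form of the posting cost, so it does not cover the step costs of fixed-size blobs. We have also assumed that the price law and the demand curve are known, and that rivals do not expect a price war after entry. Relaxing these assumptions remains open.

## References

1. Y. Bar-On and Y. Mansour. Optimal publishing strategies on a base layer. arXiv:2312.06448, 2023.
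2. W. J. Baumol, J. C. Panzar and R. D. Willig. *Contestable Markets and the Theory of Industry Structure*. Harcourt Brace Jovanovich, 1982.
3. S. Chaliasos et al. Unaligned incentives: Pricing attacks against blockchain rollups. arXiv:2509.17126, 2025.
4. X. Chen and J. Zhang. Duality approaches to economic lot-sizing games. *Production and Operations Management*, 25, 2016.
5. D. Crapis, E. W. Felten and A. Mamageishvili. EIP-4844 economics and rollup strategies. arXiv:2310.01155, 2023.
6. G. R. Faulhaber. Cross-subsidization: Pricing in public enterprises. *American Economic Review*, 65, 1975.
7. A. Mamageishvili and E. W. Felten. Efficient rollup batch posting strategy on base layer. arXiv:2212.10337, 2022.
8. P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70, 2002.
9. L. J. Mirman, Y. Tauman and I. Zang. Supportability, sustainability, and subsidy-free prices. *RAND Journal of Economics*, 16, 1985.
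10. J. C. Panzar and R. D. Willig. Free entry and the sustainability of natural monopoly. *Bell Journal of Economics*, 8, 1977.
11. U. Pavloff and L. Oshitani. Optimal dynamic fees for L2s: A vault approach. arXiv:2611.20838, 2026.
12. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
13. A. Toriello and N. A. Uhan. Dynamic cost allocation for economic lot sizing games. *Operations Research Letters*, 42, 2014.
14. W. van den Heuvel, P. Borm and H. Hamers. Economic lot-sizing games. *European Journal of Operational Research*, 176, 2007.
15. S. Wang, D. Crapis and C. C. Moallemi. A framework for combined transaction posting and pricing for Layer 2 blockchains. arXiv:2505.19556, 2025.

## A Proofs

**Preliminaries.** The set $\mathcal C(w)$ is convex. By concavity, each $u\in\mathcal C(w)$ is subadditive, and its increments lie in $[b_1w,(b_0+b_1)w]$.

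Hence $u(q)-b_1wq$ is nondecreasing with values in $[0,b_0w]$. An alternating sum of such a function, signed so that its last term is added, also lies in $[0,b_0w]$. Therefore

$$\|u^1-u^2\|\le b_0w\qquad\text{for }u^1,u^2\in\mathcal C(w). \tag{4}$$

The derivative $\partial_m\bar u(q,m)=\bar u(q+1,m)-\bar u(q,m)$ is nonnegative and nonincreasing in both $q$ and $m$. So $\bar u$ is concave in $m$, and

$$F_u(q,f)-F_u(q,f')\ \text{ is nonincreasing in }q\text{ whenever }f\le f'. \tag{5}$$

By (5), the least minimizer of $F_u(q,\cdot)$ on a fixed interval is nonincreasing in $q$. All selections below are least zeros or least minimizers of continuous functions on compact intervals, so they are measurable.

For a cap $\varphi\in[0,\bar f]$, write $Z_\varphi u(q)=\min_{f\le\varphi}F_u(q,f)$. This function is concave with increments at least $b_1w$, since it is a minimum of such functions. Concavity of $\bar u$ in $m$ gives

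$$\bar u(q,m)-fm\ge\min\{u(q),Z_\varphi u(q)\}\qquad\text{for }f\le\varphi,\ m\le\lambda(f). \tag{6}$$

Call $\varphi$ *balanced for $u$* if $Z_\varphi u(0)=0$. The least balanced cap is $\Phi(u)$.

**Lemma 1.** *If $\varphi$ is balanced for $u\in\mathcal C(w)$, then $Z_\varphi u\le u$ and $Z_\varphi u\in\mathcal C(w)$.*

*Proof.* Take $f\le\varphi$ with $F_u(0,f)=0$. Subadditivity gives

$$Z_\varphi u(q)\le F_u(q,f)\le u(q)+F_u(0,f)=u(q).$$

The other conditions follow from $Z_\varphi u(0)=0$ and the properties noted above. ∎

**Lemma 2.** *Let $\varphi^j$ be balanced for $u^j\in\mathcal C(w)$, $j=1,2$. There are random integers $Y_0\le Y_1\le\cdots$ with $Y_0\ge N(\lambda(\min_j\varphi^j))$, and a random $K\in\mathbb N\cup\{\infty\}$, such that the linear operator*

$$\mathcal Le(q)=\mathbb E\big[e(Y_q)-\mathbf 1_{\{q\le K\}}e(Y_0)\big]$$

*satisfies $Z_{\varphi^1}u^1-Z_{\varphi^2}u^2=\mathcal L(u^1-u^2)$.*

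*For every bounded $e$ we have $\|\mathcal Le\|\le\|e\|$. If $e$ vanishes on $\{q\ge n_0\}$, then $\|\mathcal Le\|\le\mathbb P(Y_0<n_0)\,\|e\|$.*

*Proof.* By symmetry, assume $\varphi^1\le\varphi^2$. Split the difference as $d+h$, where

$$d=Z_{\varphi^1}u^1-Z_{\varphi^1}u^2,\qquad h=Z_{\varphi^1}u^2-Z_{\varphi^2}u^2.$$

We first represent $d$. For $\alpha\in[0,1]$, put $u^{(\alpha)}=u^2+\alpha(u^1-u^2)$. Let $f^\alpha(q)$ be the least minimizer of $F_{u^{(\alpha)}}(q,\cdot)$ on $[0,\varphi^1]$.

The map $\alpha\mapsto Z_{\varphi^1}u^{(\alpha)}(q)$ is a minimum of affine functions, whose slopes are bounded by (4). It is therefore Lipschitz. Wherever it is differentiable, its derivative is the slope of any affine function attaining the minimum. Integrating over $\alpha$ gives

$$d(q)=\mathbb E\,(u^1-u^2)(Y_q),\qquad Y_q=q+N\big(\lambda(f^\alpha(q))\big),$$

where $\alpha$ is uniform and independent of $N$. Since $f^\alpha(q)$ is nonincreasing in $q$, the sequence $Y_q$ is nondecreasing. Also $Y_0\ge N(\lambda(\varphi^1))$.

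Next, write

$$h(q)=\max\Big\{0,\ \max_{\varphi^1\le f'\le\varphi^2}\ \min_{f\le\varphi^1}\big[F_{u^2}(q,f)-F_{u^2}(q,f')\big]\Big\}.$$

By (5), $h$ is nonnegative and nonincreasing. Choose $K$ independent of $(Y_q)$ with $h(q)=\mathbb P(K\ge q)\,h(0)$. Both caps are balanced, so $h(0)=-d(0)$. Hence $d+h=\mathcal L(u^1-u^2)$.

Finally, fix a bounded $e$, points $q_1\le\dots\le q_n$, and a realization of $(Y,K)$. The indices with $q_i\le K$ form an initial segment, so $-\sum_i(-1)^i\mathbf 1_{\{q_i\le K\}}$ is $0$ or $1$. Thus

$$\sum_{i=1}^n(-1)^i\big[e(Y_{q_i})-\mathbf 1_{\{q_i\le K\}}e(Y_0)\big]$$

equals either $\sum_i(-1)^ie(Y_{q_i})$ or $e(Y_0)+\sum_i(-1)^ie(Y_{q_i})$. Both are alternating sums along a nondecreasing sequence, so both are at most $\|e\|$ in absolute value. Both vanish if $Y_0\ge n_0$ and $e=0$ on $\{q\ge n_0\}$. Taking expectations proves the two bounds. ∎

Taking $u^1=u^2$ shows that $Z_\varphi u=Zu$ for every balanced cap $\varphi$.

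**Lemma 3.** *Let $z,z^1,z^2\in\mathcal C(w)$ and $P\ge0$.*

1. *$R_Pz(q)=\min_{0\le S\le q}\{c(q,S,P)+z(q-S)\}$, and $R_Pz\in\mathcal C(\min\{P,w+a/b_1\})$.*
2. *The set $\{q:aq+z(q)>PG(q)\}$ is upward closed.*
3. *$\|R_Pz^1-R_Pz^2\|\le\|z^1-z^2\|$.*

*Proof.* The expression minimized in part 1 is concave in $S$, so $S=0$ or $S=q$ attains the minimum. The function $R_Pz$ is concave and vanishes at $0$. Its bounds follow from $aq+z(q)\ge(a+b_1w)q$ and, when $b_1>0$, from

$$aq+z(q)\le(w+a/b_1)G(q).$$

If $P>w+a/b_1$, this last inequality shows that the set in part 2 is empty. Otherwise $aq+z(q)-PG(q)$ has increments at least $a+b_1w-b_1P\ge0$. This proves part 2.

For part 3, let $e=z^1-z^2$. Then

$$R_Pz^1(q)-R_Pz^2(q)=\int_0^1e(q)\,\mathbf 1\{aq+z^2(q)+\alpha e(q)\le PG(q)\}\,d\alpha.$$

By part 2, each integrand equals $e$ on an initial segment of $\mathbb N$ and is zero afterward. Such a function has norm at most $\|e\|$. ∎

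**Proof of Theorem 1.**

*Step 1: the terminal condition is forgotten.* Consider two runs of (2) from $\mathcal F_T$-measurable $z^1_T,z^2_T\in\mathcal C(w_T)$. By Lemmas 1 and 3, the iterates satisfy $r^j_t\in\mathcal C(v_t)$ and $u^j_t,z^j_t\in\mathcal C(w_t)$. Put $D_t=\|z^1_t-z^2_t\|$.

Let $\mathcal L_t$ be the operator of Lemma 2 for $u^1_t,u^2_t$ with caps $\Phi(u_t^j)$. Its matrix is $\mathcal F_t$-measurable, with absolute row sums at most $2$. Also $|r^1_{t+1}-r^2_{t+1}|\le b_0P_{t+1}$, which is integrable. So $\mathcal L_t$ can be moved inside the conditional expectation:

$$z^1_t-z^2_t=\gamma\,\mathbb E_t\big[\mathcal L_t(r^1_{t+1}-r^2_{t+1})\big]. \tag{7}$$

Lemmas 2 and 3 give $D_t\le\gamma\,\mathbb E_tD_{t+1}$. Under (D), (4) now yields $\mathbb ED_t\le b_0\bar P\gamma^{T-t}$.

Under (U), put $M=f_0\lambda(f_0)/G(\lambda(f_0))$, so that $w_t\le\mathbb E_tP_{t+1}\le M$. Every $u\in\mathcal C(w_t)$ then satisfies

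$$F_u(0,f_0)\le w_tG(\lambda(f_0))-f_0\lambda(f_0)\le0,\qquad\text{so}\quad\Phi(u)\le f_0. \tag{8}$$

Fix $\delta>0$ with $b_1\delta\le a/2$, and an integer $n_0>2b_0(M+\delta)/a$. Let $B_t=\{P_t\le w_t+\delta\}$. On $B_t$, every $z\in\mathcal C(w_t)$ satisfies

$$aq+z(q)-P_tG(q)\ge aq/2-b_0(M+\delta)>0\qquad\text{for }q\ge n_0. \tag{9}$$

Thus $r^1_t=r^2_t$ on $\{q\ge n_0\}$ whenever $B_t$ occurs. Let $\eta=\mathbb P(N(\lambda(f_0))\ge n_0)>0$. By (7), (8) and Lemmas 2 and 3,

$$D_t\le\mathbb E_t\big[(1-\eta\mathbf 1_{B_{t+1}})D_{t+1}\big].$$

Off $B_s$ we have $v_s\ge w_s+\delta=\mathbb E_sv_{s+1}+\delta$. Let $\tau$ be the first $s>t$ at which $B_s$ occurs. Summing this inequality until $\tau$ and using $v\ge0$ gives $\delta\,\mathbb E_t[\tau-t-1]\le\mathbb E_tv_{t+1}\le M$. That is,

$$\mathbb E_t[\tau-t]\le1+M/\delta. \tag{10}$$

By Markov's inequality, each window of $n_1=\lceil2(1+M/\delta)\rceil$ blocks contains some $B_s$ with conditional probability at least $1/2$. Therefore

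$$\mathbb ED_t\le b_0M(1-\eta/2)^{\lfloor(T-t)/n_1\rfloor}.$$

*Step 2: the recursion has one solution.* Uniqueness follows from Step 1 by letting $T\to\infty$.

For existence, let $z^T$ be the run from $z^T_T(q)=b_1w_Tq$. Step 1 gives $\sum_T\mathbb E\|z_t^{T+1}-z_t^T\|<\infty$. So $z^T_t$ converges in norm, almost surely and in mean, to some $z_t\in\mathcal C(w_t)$. The maps $R_{P_t}$, $\mathbb E_t$ and $Z$ do not increase the mean distance, so the limit solves (2).

Part 3 follows from Step 1. In the Markov case, $w_t$ is a fixed function of $X_t$, and $z^T_t$ depends only on $X_t$ and $T-t$. Passing to the limit proves part 4. Part 2 follows from Lemma 3, (5) and the definition of $\Phi$.

*Step 3: $\phi$ is sustainable.* Take a strategy under $\phi$ with $Q_t=q$, and define its slack

$$\xi_s=c_s-f_sm_s+\bar u_s(Q_s-S_s,m_s)-r_s(Q_s).$$

By (6) and Lemmas 1 and 3, $\xi_s\ge0$. Since $N_s$ is independent of $\mathcal H_s\vee\mathcal F_\infty$,

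$$\bar u_s(Q_s-S_s,m_s)=\mathbb E[u_s(Q_{s+1})\mid\mathcal H_s]=\gamma\,\mathbb E[r_{s+1}(Q_{s+1})\mid\mathcal H_s].$$

Telescoping gives

$$\mathbb E\Big[\sum_{s=t}^T\gamma^{s-t}(f_sA_s-c_s)\Bigm|\mathcal H_t\Big]=-r_t(q)+\mathbb E\Big[\gamma^{T-t}u_T(Q_{T+1})-\sum_{s=t}^T\gamma^{s-t}\xi_s\Bigm|\mathcal H_t\Big]. \tag{11}$$

We have $0\le u_T(Q_{T+1})\le(b_0+b_1)w_TQ_{T+1}$, and the boundary term tends to zero in mean:

- Under (D), $Q_{T+1}\le q+\sum_{s=t}^TN_s(\lambda(0))$. This bound is independent of $w_T$ and has mean $O(T)$.
- Under (U), $w_T\le M$. Also $Q_{T+1}$ is eventually zero and is dominated by the integrable variable $q+\sum_sA_s$.

Hence

$$\text{profit}=-r_t(q)-\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}\xi_s\Bigm|\mathcal H_t\Big]. \tag{12}$$

Since $r_t(0)=0$, this proves (S1). On the event in (S3) we have $\xi_t=F_{u_t}(0,f_t)>0$, which proves (S3).

The operating policy has zero slack, and so does admitting nothing once the queue is empty. Under (U), we must also check that its first posting time has finite mean. By (8), it admits rate at least $\lambda(f_0)$, so it posts or reaches queue $n_0$ in finite mean time. By (9), it then posts no later than the next $B_s$, which takes finite mean time by (10). This proves (S2) and part 1.

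*Step 4: no other schedule is sustainable.* Let $\psi$ be sustainable. For a horizon $T$, put $\hat r^T_T(q)=P_TG(q)\mathbf 1_{\{q>0\}}$. For $t<T$, define

$$\hat u^T_t=\gamma\,\mathbb E_t\hat r^T_{t+1},\qquad \hat z^T_t=\min\{\hat u^T_t,\ Z_{\psi_t}\hat u^T_t\},\qquad \hat r^T_t=R_{P_t}\hat z^T_t. \tag{13}$$

We claim that $\hat r^T_t\in\mathcal C(v^T_t)$, and that following the minimizers in (13) from queue $q$, and clearing the queue at $T$, earns $-\hat r^T_t(q)$. The first option in $\hat z^T_t$ means admitting nothing.

The claim is clear at $T$. Suppose it holds at $t+1$. A newcomer at $t$ who follows the minimizers earns $-\hat z^T_t(0)\ge0$, so (S1) forces $\hat z^T_t(0)=0$. The function $\hat z^T_t$ is also concave, is at most $\hat u^T_t$, and has increments at least $b_1w^T_t$. It therefore lies in $\mathcal C(w^T_t)$, and Lemma 3 gives the claim at $t$.

With $\psi$ fixed, each map in (13) is monotone. Also $\hat r_T^{T+1}\le\hat r_T^T$. So the functions decrease in $T$ to limits $\hat r_t\in\mathcal C(v_t)$ and $\hat u_t,\hat z_t\in\mathcal C(w_t)$. These satisfy (13), by dominated convergence and because decreasing limits commute with infima.

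The derivation of (12) now applies to strategies under $\psi$, with $\hat r,\hat u$ in place of $r,u$. The slacks are nonnegative by (6) and Lemma 3. The newcomer in (S2) must therefore have $\xi_t=0$, which says that $F_{\hat u_t}(0,\psi_t)=0$. Together with $\hat z_t(0)=0$, this shows that $\psi_t$ is balanced for $\hat u_t$.

By Lemmas 1 and 2, $\hat z_t=Z_{\psi_t}\hat u_t=Z\hat u_t$. Thus $\hat z$ solves (2), and Step 2 gives $\hat u_t=u_t$. As $\phi_t$ is the least balanced cap, $\phi_t\le\psi_t$ for all $t$.

The zero-profit newcomer of Step 3 is then also a strategy under $\psi$. Condition (S3) for $\psi$ rules out $\phi_t<\psi_t$, so $\psi=\phi$. ∎

**Proof of Theorem 2.** Condition (3) is viability with $f_0=\lambda_0/(2k)$. The argument for (8) applies for every $\gamma\le1$ and gives $\phi_t\le\lambda_0/(2k)$. Revenue is strictly increasing on this range, so $F_{u_t}(q,\cdot)$ is strictly decreasing there. This proves part 1. Write $\ell_t=\lambda(\phi_t)\ge\lambda_0/2$.

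For part 2, subadditivity gives $\phi_t\ell_t=\bar u_t(0,\ell_t)\le\ell_tu_t(1)$. Hence

$$\phi_t\le u_t(1)\le\gamma\big(a+\mathbb E_tz_{t+1}(1)\big).$$

By part 1 and concavity in $m$, every $s$ satisfies

$$z_s(1)=F_{u_s}(1,\phi_s)-F_{u_s}(0,\phi_s)=\partial_m\bar u_s(0,\ell_s)\le\bar u_s(0,\ell_s)/\ell_s=\phi_s.$$

The two displays give part 2.

For part 3, the iterates in Step 2 are deterministic and depend only on $T-t$. So $u_t$ and $\phi_t=f^*$ are deterministic and constant in $t$. Apply (11) with $f_s=f^*$ and $m_s=\lambda(f^*)$.

The operating policy has zero slack, so its upper long-run average cost is at most $f^*\lambda(f^*)$. Conversely, since $a>0$, any posting policy with finite average cost has $\mathbb EQ_{T+1}$ bounded along a subsequence. Along it the boundary term in (11) is bounded, so the policy's upper average cost is at least $f^*\lambda(f^*)$.

For part 4, the operating policy has zero profit, so

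$$W=\mathbb E\sum_t\gamma^t\big(V(\ell_t)-\phi_t\ell_t\big)=\mathbb E\sum_t\gamma^t\frac{\ell_t^2}{2k}.$$

Given any plan $(S_t,m_t)$, let a newcomer charge $\phi_t$ and admit $m_t'=\min(m_t,\ell_t)$. Its transactions are a subset of the plan's, and it posts each one when the plan does. Its cost is no larger, so (S1) shows that the plan's expected cost is at least $\mathbb E\sum_t\gamma^t\phi_tm'_t$. Moreover,

$$V(m_t)-\phi_tm'_t\le\big(V(\ell_t)-\phi_t\ell_t\big)+\big(V(\lambda_0)-V(\ell_t)\big)=\frac{\ell_t^2}{2k}+\frac{k\phi_t^2}{2}.$$

This gives the first inequality. The second follows from $k\phi_t\le\lambda_0/2\le\ell_t$. ∎

**Proof of Theorem 3.** For $q\ge1$, let $\rho_s(q)=r_s(q)-r_s(q-1)$. This is nonnegative and nonincreasing in $q$. If the policy does not post at $Q_s=q\ge1$, then

$$r_s(q)=aq+F_{u_s}(q,f_s),\qquad r_s(q-1)\le a(q-1)+F_{u_s}(q-1,f_s).$$

Under any attack $Q_{s+1}\ge q+A_s$, where $A_s$ counts the genuine arrivals. Subtracting the two relations gives

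$$\rho_s(q)\ge a+\gamma\,\mathbb E[\rho_{s+1}(q+A_s)\mid\mathcal H_s]\ge a+\gamma\,\mathbb E[\rho_{s+1}(Q_{s+1})\mid\mathcal H_s].$$

Iterating until the next posting shows that a transaction queued at block $s$ has expected discounted future refund at most $\rho_s(Q_s)$.

Now consider a transaction added in block $t$, and let $q=Q_t-S_t$. Since $Q_{t+1}\ge q+A_t+1$, its expected discounted refund is at most

$$\gamma\,\mathbb E[\rho_{t+1}(q+A_t+1)\mid\mathcal H_t]=\partial_m\bar u_t(q,m_t).$$

The concave function $m\mapsto\bar u_t(q,m)-f_tm$ equals $u_t(q)$ at $0$, and equals $z_t(q)\le u_t(q)$ at $m_t>0$. Its derivative at $m_t$ is therefore nonpositive, so $\partial_m\bar u_t(q,m_t)\le f_t$. ∎

**Proof of Proposition 2.** Let $J(q,x)$ be the optimal discounted cost at arrival rate $\lambda(f)$, from queue $q$ and state $x$. Never posting costs

$$\bar J(q)=\frac{aq}{1-\gamma}+\frac{\gamma a\lambda(f)}{(1-\gamma)^2}.$$

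So an optimal policy does not post when $(b_0+b_1)P_s>\bar J(Q_s)$.

Fix $n$, and start from $Q_t=0$ and $X_t=x$. The variable $X_{t+j}$ equals $(1-\theta)^jx$ plus a term whose law does not depend on $x$. The queue is at most the number of arrivals, plus one if a transaction is added. Hence, with or without the added transaction, the probability of a posting by block $t+n$ tends to zero as $x\to\infty$.

Let $x\to\infty$ and then $n\to\infty$. The expected discounted refund of the added transaction tends to $\gamma a/(1-\gamma)>f$, which proves part 2. Likewise,

$$J(0,x)\to\bar J(0)>\frac{f\lambda(f)}{1-\gamma}.$$

So for some $x_0$, the sequencer's continuation profit is negative on the event $\{Q_1=0,\ X_1>x_0\}$, which has positive probability. A newcomer that copies the sequencer, but quits on this event, has positive expected profit. In particular $f>0$. The expected profit stays positive if the newcomer lowers its fee slightly and admits the same rates. This proves part 1. ∎
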